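\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Resonant delays in leader-follower opinion dynamics:\\ sharp consensus times and anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the leader-follower Hegselmann--Krause model of Choi, Cicolani and Pignotti, in which leaders are heard with a delay $\tau_1$ and followers with a delay $\tau_2$. We show that its consensus time is governed by an arithmetic relation between the two delays. The influence functions are positive and Lipschitz, and the initial opinions range over a fixed compact convex set. Suppose that the leaders' influence function equals a constant $a$ on the diagonal, and let $P=\tau_1+1/a$. Then, for a fixed small tolerance and $\tau_2$ above a constant, the worst-case consensus time has exact order
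\[
P+\tau_2+P\operatorname{dist}(\tau_2,P\mathbb Z)^2 .
\]
Thus doubling the followers' delay can lower this time from order $\tau_1^3$ to order $\tau_1$. For translation-invariant interactions, the followers eventually trace the leaders' path with an explicit time shift, and they may run ahead of the leaders. If the leaders' influence function also has zero derivative on the diagonal, this shift gives the exact asymptotic consensus time in an explicit range of tolerances. Finally, constancy on the diagonal is necessary for the consensus time to be $O(\tau_1)$ for every fixed tolerance and every fixed value of $\tau_2-\tau_1$. The estimates are uniform in the numbers of agents and hold in both mean-field regimes.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

In the Hegselmann--Krause model \cite{HK} and its variants, each agent moves toward a weighted average of the opinions it observes. When information takes time to travel, these opinions are out of date, and the model becomes a system of delay equations. Consensus for such systems was first obtained for small delays, see e.g.\ \cite{CPP}, and later for delays of any size \cite{Has, Car, CP}.

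Choi, Cicolani and Pignotti \cite{CCP} studied a version in which the delay depends on who is speaking. There are $m$ leaders with opinions $y_i\in\R^d$, heard with delay $\tau_1>0$, and $N$ followers with opinions $x_i\in\R^d$, heard with delay $\tau_2>0$. The leaders ignore the followers:
\begin{equation}\label{particle}
\begin{split}
\dot y_i(t)&=\frac1m\sum_{j=1}^m\psi\big(y_i(t),y_j(t-\tau_1)\big)\big(y_j(t-\tau_1)-y_i(t)\big),\\
\dot x_i(t)&=\frac1N\sum_{j=1}^N\phi\big(x_i(t),x_j(t-\tau_2)\big)\big(x_j(t-\tau_2)-x_i(t)\big)\\
&\quad+\frac1m\sum_{j=1}^m\rho\big(x_i(t),y_j(t-\tau_1)\big)\big(y_j(t-\tau_1)-x_i(t)\big).
\end{split}
\end{equation}
They prove exponential consensus for \eqref{particle} and for its two mean-field limits, one with $N=\infty$ and one with $m=N=\infty$. Their rate involves the delays only through $\tau:=\max\{\tau_1,\tau_2\}$. For large $\tau$ it has order $\tau^{-1}e^{-2K\tau}$, where $K$ bounds the influence functions. Subsequent work treats a second-order version \cite{Cic}, rooted interaction graphs \cite{CCoP}, again with a contraction that is exponentially small in $\tau$, and the combination of small transmission and reaction delays \cite{CHP}.

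In this paper we ask how the two delays interact: \emph{given the leaders' delay, which delays among the followers bring the population to agreement fastest?} One might expect the consensus time to increase with $\tau_2$. We find instead that it oscillates with $\tau_2$, and we determine its order.

We treat the particle system and its mean-field limits together, in the Lagrangian form
\begin{equation}\label{model}
\begin{split}
\dot y&=\int\psi(y,z)(z-y)\,\mu_{t-\tau_1}(dz),\\
\dot x&=\int\phi(x,z)(z-x)\,\nu_{t-\tau_2}(dz)+\int\rho(x,z)(z-x)\,\mu_{t-\tau_1}(dz).
\end{split}
\end{equation}
The probability measures $\mu_t,\nu_t$ are prescribed for $t\in[-\tau,0]$. For $t>0$ they are the push-forwards of $\mu_0,\nu_0$ by the two flows. A \emph{leader} is a trajectory $y$ starting in $\supp\mu_0$, and a \emph{follower} is a trajectory $x$ starting in $\supp\nu_0$. Empirical measures give back \eqref{particle}.

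Throughout, $\psi,\phi,\rho$ are positive, bounded by $K$, and Lipschitz in each variable with constant $L>0$. We fix a compact convex set $\Omega\subset\R^d$ of diameter $D>0$, and a lower bound $\Lambda>0$ for the three functions on $\Omega\times\Omega$. A solution is \emph{admissible} if its initial data are supported in $\Omega$ and continuous in time (for measures, in the $\infty$-Wasserstein distance). The method of steps gives a unique global solution for such data; see also \cite{CCP}.

\begin{Definition}
As in \cite{CCP}, the global diameter and the initial diameter are
\[
d(t):=\diam(\supp\mu_t\cup\supp\nu_t),\qquad D_0:=\diam\bigcup_{s\in[-\tau,0]}(\supp\mu_s\cup\supp\nu_s).
\]
Fix the particle system, with any $m,N\ge1$, or either mean-field model. Its consensus time with tolerance $\eps>0$ is
\[
T_\eps=T_\eps(\tau_1,\tau_2):=\inf\{T\ge0:\ d(t)\le\eps\text{ for all $t\ge T$ and all admissible solutions}\}.
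\]
\end{Definition}

Our basic assumption is
\begin{equation}\label{diag}
\psi(z,z)=a\quad\text{for all }z\in\Omega,
\end{equation}
for some constant $a$. It holds whenever $\psi$ depends only on the difference of its arguments. Set $P:=\tau_1+1/a$, and define the \emph{detuning} $\delta$ and the time scale $\Theta$ by
\[
\tau_2=kP+\delta,\quad k\in\N_0,\quad -\frac P2<\delta\le\frac P2,\qquad\quad \Theta:=P+\tau_2+P\delta^2 .
\]
Our first result is the following resonance law.

\begin{Theorem}\label{thm1}
Assume \eqref{diag}. There are positive constants $c,C,\gamma,\eps_0,\tau_*$, depending only on $\Lambda,K,L,D$, with the following properties.
\begin{itemize}
\item[(i)] For all $\tau_1,\tau_2>0$, every admissible solution satisfies
\[
d(t)\le C\Big(1+\frac t\Theta\Big)^{-1/2}\exp\Big(-\frac{\gamma t}{P^3+\tau_2}\Big)D_0,\qquad t\ge0.
\]
\item[(ii)] For all $\tau_1>0$, $\tau_2\ge\tau_*$ and $0<\eps\le\eps_0$,
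\[
c\,\Theta\le T_\eps(\tau_1,\tau_2)\le C\eps^{-2}\,\Theta .
\]
\end{itemize}
\end{Theorem}

For example, for fixed small $\eps$ and $\tau_1\to\infty$,
\[
T_\eps(\tau_1,\tfrac12\tau_1)\asymp\tau_1^3,\qquad T_\eps(\tau_1,\tau_1)\asymp\tau_1,\qquad T_\eps(\tau_1,\tfrac32\tau_1)\asymp\tau_1^3,\qquad T_\eps(\tau_1,2\tau_1)\asymp\tau_1 .
\]
In each of these cases the bound that follows from \cite{CCP} is exponential in $\tau_1$.

The mechanism is as follows. The leaders quickly agree with each other, but their common opinion need not settle. It can repeat itself, with approximate period $P$, for about $P^2$ periods. After $n$ periods it varies appreciably only over time intervals of length at least $\sqrt n$. A follower hears this signal once from the leaders and once more as an echo from the other followers. The two versions are out of phase by about $\delta$, and they become compatible when $\sqrt n$ exceeds $|\delta|$.

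Our second result describes the remaining disagreement.

\begin{Theorem}\label{thm2}
Suppose that $\psi,\phi,\rho$ depend only on the difference of their arguments, and let $a,a_\phi,a_\rho$ be their values on the diagonal. Put
\[
\theta:=\frac1a-\frac{1+a_\phi\,\delta}{a_\rho}.
\]
\begin{itemize}
\item[(i)] There is $C=C(\Lambda,K,L,D)$ such that, for all delays, every follower $x$ and every leader $y$ of an admissible solution satisfy
\[
|x(t)-y(t+\theta)|+\Big|\,d(t)-|\theta|\,|\dot y(t)|\,\Big|\le\frac{C\Theta}t,\qquad t\ge C\Theta .
\]
If $\theta=0$, then $T_\eps\le C(P+\tau_2)/\eps$ for $0<\eps\le1$.
\item[(ii)] Suppose also that $\psi(x,y)=a+o(|x-y|)$ as $|x-y|\to0$. Along any sequence of triples $(\tau_1,\tau_2,\eps)$ with $\theta\neq0$,
\begin{equation}\label{range}
\frac{|\theta|}{\eps P}\to0\qquad\text{and}\qquad\frac{\eps\,\Theta}{P\theta^2}\to0,
\end{equation}
we have
\[
T_\eps=(1+o(1))\,\frac{a^2D^2}{2\pi}\,\frac{P\theta^2}{\eps^2}.
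\]
\end{itemize}
\end{Theorem}

Both parts apply to $\psi=\phi=\rho=(1+|x-y|^2)^{-\beta}$ with $\beta\ge0$, for which $\theta=-\delta$. If $\tau_2$ lies below the nearest multiple of $P$, the followers therefore hold, up to the stated error, the opinion that the leaders will reach $|\delta|$ time units later. This happens although all their information is delayed and they have no influence on the leaders. For fixed $k$ and $\delta$, the range \eqref{range} is $1/\tau_1\ll\eps\ll1$.

The model of \cite{CCP} allows influence functions that violate \eqref{diag}. Our last result shows that the resonance windows then close.

\begin{Theorem}\label{thm3}
Suppose that $z\mapsto\psi(z,z)$ is not constant on $\Omega$. There are $c,\eta_0,\tau_0>0$, depending only on $\Omega$ and the influence functions, such that
\[
\max\{T_\eps(\tau_1,\tau_2),\,T_\eps(\tau_1,\tau_2+\eta)\}\ge c\,\tau_1^2
\]
whenever $\tau_1\ge\tau_0$, $\tau_2>0$, $0<\eta\le\eta_0$ and $0<\eps\le\eta^4$.
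\end{Theorem}

Together with Theorem \ref{thm1}, this shows that \eqref{diag} holds if and only if $T_\eps(\tau_1,\tau_1+s)=O(\tau_1)$ as $\tau_1\to\infty$, for all fixed $\eps>0$ and $s\in\R$.

Related effects are known in the physics of delay-coupled chaotic systems. Synchronization at special ratios of two delays is studied in \cite{Zig, Jim}. Anticipation of a driver by a system with delayed self-feedback was discovered by Voss \cite{Voss}; see also \cite{MZ, OGT}. Viewing an equation with a long delay as a spatially extended system goes back at least to \cite{GP}; see the survey \cite{YG}. In \eqref{particle}, consensus occurs for every pair of delays, and the resonance appears in the time needed to reach it. To our knowledge, this time has not been determined before.

The main step in our proofs is a smoothing estimate for the leaders that is uniform in the delay and needs no smallness of the data. We compare the leaders with themselves at two different times. A convex function of their distance absorbs the nonlinearity and satisfies a linear inequality in the time gap, of the type associated with the telegraph process \cite{Kac}. Combining a convex function with a coupling is an idea we take from Kendall's work on harmonic maps \cite{Ken}, and from two-point estimates for parabolic equations \cite{AC}. The followers are then handled by an argument of Halanay type \cite{Hal}.

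Section \ref{sec2} contains the estimates for the leaders. Section \ref{sec3} proves the resonance law, Section \ref{sec4} identifies the time shift and the sharp constant, and Section \ref{sec5} treats influence functions that are not constant on the diagonal.

\section{Smoothing estimates for the leaders}\label{sec2}

We write $h:=\tau_1$ and $S_t:=\supp\mu_t$, and we set
\[
\sigma(t):=\diam S_t,\qquad \omega(t):=\max_{y\in S_t,\ z\in S_{t-h}}|y-z|,\qquad \mathcal D(t):=\diam\bigcup_{s\in[t-h,t]}S_s .
\]
Each equation in \eqref{model} has the form $\dot y=\lambda(t)(p(t)-y)$, where $\lambda>0$ and $p(t)$ is an average of delayed opinions. By the method of steps, all agents stay in the closed convex hull of the initial data. The same holds for the leaders alone, with their data on $[-h,0]$. Hence an admissible solution may be restarted at any time without increasing $D_0$, the function $\mathcal D$ is nonincreasing, and for $t\ge0$
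\[
d\le D_0,\qquad \omega\le\mathcal D,\qquad\sigma\le2\omega,\qquad|\dot y|\le K\omega\quad\text{for every leader }y.
\]

In Sections \ref{sec2}--\ref{sec4} we assume \eqref{diag} and rescale time so that
\[
a=1,\qquad P=h+1,\qquad\Lambda\le1\le K.
\]
The rescaling divides the influence functions by $a$ and multiplies $\tau_1,\tau_2,P,\delta,\theta,T_\eps$ by $a$. It changes $\Theta$ and $P^3+\tau_2$ by factors controlled by $\Lambda$ and $K$. In these sections $c$, $C$ and the constants in $O(\cdot)$ depend only on $\Lambda,K,L,D$, unless a subscript indicates otherwise.

\subsection{A convexity inequality}

For $\ell>0$, define
\[
\kappa(\ell):=2e^{1/\Lambda}\Big(\ell+\frac{\ell^2D}{2\Lambda}\Big).
\]
By \eqref{diag}, the hypothesis of the next lemma always holds with $\ell=L$.

\begin{Lemma}\label{convex}
Let $y$ be a leader such that
\begin{equation}\label{ell}
|\psi(y(t),z)-1|\le\ell\,|z-y(t)|\qquad\text{for all }t\ge0,\ z\in S_{t-h}.
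\end{equation}
Put $\kappa=\kappa(\ell)$ and $\Phi(r)=(e^{\kappa r}-1)/\kappa$. Then, for every $p\in\Omega$ and a.e.\ $t>0$,
\begin{equation}\label{sub}
\frac d{dt}\Phi(|y(t)-p|)\le\int\Phi(|z-p|)\,\mu_{t-h}(dz)-\Phi(|y(t)-p|).
\end{equation}
\end{Lemma}

\begin{proof}
The left side vanishes a.e.\ on the set $\{t:y(t)=p\}$, so we may assume $r:=|y-p|>0$. Fix $z\in S_{t-h}$, abbreviate $\psi=\psi(y,z)$, and let
\[
\alpha:=r^{-1}\langle y-p,z-y\rangle,\qquad\beta:=|z-p|-r\ge\alpha .
\]
Since $\Phi(r+\beta)-\Phi(r)=\Phi'(r)\Phi(\beta)$, it suffices to show that $\psi\alpha\le\Phi(\beta)$.

If $\kappa\beta<-1/\Lambda$, then $\psi\alpha\le\Lambda\beta<-1/\kappa<\Phi(\beta)$. Suppose that $\kappa\beta\ge-1/\Lambda$. Expanding $|z-p|^2$ in two ways gives $|z-y|^2=\beta^2+2r(\beta-\alpha)$. Therefore
\begin{align*}
\psi\alpha=\psi\beta-\psi(\beta-\alpha)&\le\beta+\ell\beta^2+\ell|\beta|\sqrt{2D(\beta-\alpha)}-\Lambda(\beta-\alpha)\\
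&\le\beta+\Big(\ell+\frac{\ell^2D}{2\Lambda}\Big)\beta^2=\beta+\frac\kappa2e^{-1/\Lambda}\beta^2\le\Phi(\beta),
\end{align*}
where the last step is Taylor's formula.
\end{proof}

\subsection{Comparison at two times}

The next lemma is the source of the parabolic decay. In its applications, $g$ is a time gap and $j$ counts periods.

\begin{Lemma}\label{average}
Let $n\ge1$ and $F\ge0$. Let $M\ge u_0\ge u_1\ge\dots\ge u_n\ge0$ be Borel functions on $[0,h]$, with $M$ constant, such that
\begin{equation}\label{rec}
u_j(g)\le e^{-g}u_j(0)+\int_0^ge^{-(g-r)}u_{j-1}(h-r)\,dr+F,\qquad 1\le j\le n,\quad 0\le g\le h.
\end{equation}
Then $\bar u:=\frac1n\sum_{j=1}^nu_j$ satisfies
\[
\bar u(h)-\bar u(0)\le\frac{3M}{\sqrt n}+3F\sqrt n .
\]
\end{Lemma}

\begin{proof}
Let $\hat u:=\frac1n\sum_{j=0}^{n-1}u_j$, so that $\hat u\le\bar u+M/n$. Define
\[
w(g):=e^{-g}\bar u(0)+\int_0^ge^{-(g-r)}\hat u(h-r)\,dr,\qquad J(g):=w(h-g)-w(g).
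\]
Then $0\le w\le M$, $w(0)=\bar u(0)$ and $\bar u\le w+F$. In particular, $\bar u(h)-\bar u(0)\le J(0)+F$.

Set $b:=F+M/n$. Since $w'(g)=\hat u(h-g)-w(g)$, we have almost everywhere
\[
w'(g)\le J(g)+b,\qquad w'(h-g)\le-J(g)+b .
\]
Adding these gives $J'\ge-2b$, so $J(g)\ge J(0)-2bg$. If $h\le\sqrt n$, the identity $J(h/2)=0$ yields $J(0)\le b\sqrt n$. If $h>\sqrt n$, then
\[
-M\le\int_0^{\sqrt n}w'(h-g)\,dg\le\sqrt n\,\big(b-J(0)+b\sqrt n\big).
\]
In both cases $J(0)\le M/\sqrt n+2b\sqrt n=3M/\sqrt n+2F\sqrt n$.
\end{proof}

\begin{Proposition}\label{smooth}
For every admissible solution and all $t\ge0$,
\[
\omega(t)\le C\Big(1+\frac tP\Big)^{-1/2}\mathcal D(0),\qquad \mathcal D(t)\le2e^{-ct/P^3}\mathcal D(0),\qquad\sigma(t)\le Ce^{-ct/P}.
\]
\end{Proposition}

\begin{proof}
Take $\ell=L$ in Lemma \ref{convex}. For $j\in\N_0$ and $g\in[0,h]$, define
\[
u_j(g):=\sup\big\{\Phi(|y-p|):\ s\ge jP-h,\ y\in S_{s+g},\ p\in S_s\big\}.
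\]
These functions are lower semicontinuous, nonincreasing in $j$, and bounded by $M:=\Phi(\mathcal D(0))\le C\mathcal D(0)$. Note that $u_j(h)=\sup_{t\ge jP}\Phi(\omega(t))$.

\medskip
\emph{\textbf{Step 1.} Different times.} Let $j\ge1$, $s\ge jP-h$ and $p\in S_s$. Integrate \eqref{sub} from $s$ to $s+g$. At time $s+r$, the integral in \eqref{sub} compares the leaders at the times $s+r-h$ and $s$. These times differ by $h-r$, and both are at least $(j-1)P-h$. Hence \eqref{rec} holds with $F=0$, and
\begin{equation}\label{step1}
\bar u(h)-\bar u(0)\le3M/\sqrt n .
\end{equation}

\emph{\textbf{Step 2.} Equal times.} Let $y,y'$ be leaders and $\Delta:=|y-y'|$. Let $\psi^+$ and $\psi^-$ be the larger and the smaller of $\psi(y,z)$ and $\psi(y',z)$. If $\psi^+=\psi(y,z)$, then
\[
\psi^+(z-y)-\psi^-(z-y')=-\psi^+(y-y')+(\psi^+-\psi^-)(z-y'),
\]
and the other case is symmetric. Thus, almost everywhere,
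\begin{equation}\label{pair}
\dot\Delta\le\int\big[(\psi^+-\psi^-)\,\omega-\psi^+\Delta\big]\,\mu_{t-h}(dz).
\end{equation}
With $q:=1-\Lambda/K$ we have $\psi^+-\psi^-\le q\psi^+$. So $\dot\Delta\le\lambda(t)(q\omega-\Delta)$ for a function $\lambda\ge\Lambda$. For $j\ge1$ and $s\ge jP-h$, it follows that
\[
\Delta(s)\le\vartheta\Delta(s-1)+(1-\vartheta)\,q\max_{[s-1,s]}\omega\qquad\text{for some }\vartheta\in(0,e^{-\Lambda}].
\]
Here $s-1\ge(j-1)P$. Since $\Phi$ is increasing and convex, with $\Phi(0)=0$, we obtain
\[
u_j(0)-qu_{j-1}(h)\le e^{-\Lambda}\big(u_{j-1}(0)-qu_{j-1}(h)\big)_+ .
\]
Using $e^\Lambda-1\ge\Lambda$, this implies
\[
u_j(0)\le qu_{j-1}(h)+\Lambda^{-1}\big(u_{j-1}(0)-u_j(0)\big).
\]
Averaging over $1\le j\le n$ gives $\bar u(0)\le q\bar u(h)+(1+\Lambda^{-1})M/n$. Together with \eqref{step1}, this yields
\[
\sup_{t\ge nP}\omega(t)\le u_n(h)\le\bar u(h)\le CM/\sqrt n .
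\]
Since also $\omega\le\mathcal D(0)$, the first estimate follows.

\medskip
\emph{\textbf{Step 3.} Exponential bounds.} From $\sigma\le2\omega$ and $|\dot y|\le K\omega$ we get
\[
\mathcal D(nP+h)\le(2+Kh)\sup_{t\ge nP}\omega(t)\le CP\,n^{-1/2}\,\mathcal D(0).
\]
So $\mathcal D$ is halved within a time $CP^3$. Restarting repeatedly gives the second estimate.

Finally, $\psi^+-\psi^-\le L\Delta$ in \eqref{pair} gives $\dot\Delta\le(L\omega-\Lambda)\Delta$. For $t\ge CP$ we have $L\omega\le\Lambda/2$, and hence $\sigma(t)\le De^{-\Lambda(t-CP)/2}$. Since $P\ge1$ and $\sigma\le D$, the third estimate follows.
\end{proof}

\subsection{The mean opinion of the leaders}

The mean $\bar y(t):=\int z\,\mu_t(dz)$ and its velocity $v:=\dot{\bar y}$ satisfy
\begin{equation}\label{mean}
v(t)=\bar y(t-h)-\bar y(t)+f(t),\qquad f(t):=\iint(\psi(y,z)-1)(z-y)\,\mu_t(dy)\,\mu_{t-h}(dz).
\end{equation}
We have $|v|\le K\omega$ and $|f|\le L\omega^2$. Let $\Gamma_j$ be a sum of $j$ independent exponential random variables of mean one, with $\Gamma_0=0$. Its mean and variance both equal $j$.

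\begin{Lemma}\label{gamma}
Let $t_0\ge0$, $j\in\N_0$ and $\tilde y(s):=\bar y(\max\{s,t_0\})$ for $s\in\R$. If $r:=t-t_0-jP>0$, then
\[
\big|\bar y(t)-\E\,\tilde y(t-jh-\Gamma_j)\big|\le j\sup_{s\ge t_0}|f(s)|+C\,\frac{j^2}{r^2}\,\mathcal D(0).
\]
\end{Lemma}

\begin{proof}
The function $\tilde f:=\tilde y'+\tilde y-\tilde y(\cdot-h)$ is bounded by $(K+1)\mathcal D(0)$ and equals $f$ on $[t_0+h,\infty)$. Since $\tilde y$ is bounded and Lipschitz,
\[
\tilde y(t)=\int_0^\infty e^{-s}\big[\tilde y(t-h-s)+\tilde f(t-s)\big]\,ds .
\]
Iterating this identity $j$ times, we find
\[
\tilde y(t)=\E\,\tilde y(t-jh-\Gamma_j)+\sum_{i=1}^j\E\,\tilde f\big(t-(i-1)h-\Gamma_i\big).
\]
Each argument of $\tilde f$ is below $t_0+h$ with probability at most $\mathbb P(\Gamma_j>j+r)$. By Chebyshev's inequality, this is at most $j/r^2$.
\end{proof}

\section{The resonance law}\label{sec3}

\subsection{Tracking estimates for the followers}

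We first show that the followers stay close to any curve that almost solves their equation.

\begin{Lemma}\label{track}
Let $t_0\ge0$, $\xi\in C^1([t_0-\tau_2,\infty);\R^d)$ and $G(t):=\max_{z\in\supp\nu_t}|z-\xi(t)|$. For a follower $x$, put $\bar\phi(t):=\int\phi(x(t),z)\,\nu_{t-\tau_2}(dz)$ and
\begin{equation}\label{residual}
R(t):=\bar\phi(t)\big(\xi(t-\tau_2)-\xi(t)\big)+\int\rho(x(t),z)\big(z-\xi(t)\big)\,\mu_{t-h}(dz)-\dot\xi(t).
\end{equation}
If $|R|\le F$ on $[t_0,\infty)$ for every follower, then
\[
G(t)\le\frac F\Lambda+\exp\Big(-\frac{\Lambda(t-t_0)}{2K(1+\tau_2)}\Big)\max_{[t_0-\tau_2,t_0]}G,\qquad t\ge t_0.
\]
\end{Lemma}

\begin{proof}
With $\bar\rho:=\int\rho(x,z)\,\mu_{t-h}(dz)\ge\Lambda$, the follower equation gives, almost everywhere,
\[
\frac d{dt}|x-\xi|\le\bar\phi\,G(t-\tau_2)-(\bar\phi+\bar\rho)|x-\xi|+F .
\]
Let $B(t)$ be the claimed bound, and let $\lambda:=\Lambda/(2K(1+\tau_2))$. Since $\lambda\tau_2\le1/2$, we have $\lambda+K(e^{\lambda\tau_2}-1)\le\lambda(1+2K\tau_2)\le\Lambda$. Consequently,
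\[
\dot B\ge\bar\phi\,B(t-\tau_2)-(\bar\phi+\bar\rho)B+F .
\]
As $G\le B$ on $[t_0-\tau_2,t_0]$, Gr\"onwall's lemma on successive intervals of length $\tau_2$ concludes the proof.
\end{proof}

The relation between the delays enters through the next estimate.

\begin{Lemma}\label{echo}
For $t\ge4\Theta$, we have $|\bar y(t)-\bar y(t-\tau_2)|\le C(\Theta/t)^{1/2}\,\mathcal D(0)$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{gamma} with $t_0=t/2$ and $j=k$. Since $kP\le\Theta$, we have $r\ge t/4$. By Proposition \ref{smooth},
\[
W:=\sup_{s\ge t_0}\omega(s)\le C(P/t)^{1/2}\mathcal D(0).
\]
So the error in Lemma \ref{gamma} is at most $C(\Theta/t)\mathcal D(0)$. Moreover, $\tilde y$ is $KW$-Lipschitz and $t-\tau_2\ge t_0$. Hence
\[
\big|\E\,\tilde y(t-kh-\Gamma_k)-\bar y(t-\tau_2)\big|\le KW\,\E|\delta+k-\Gamma_k|\le KW\sqrt{\delta^2+k}.
\]
It remains to note that $P(\delta^2+k)\le\Theta$.
\end{proof}

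\subsection{The upper bound: Proof of Theorem \ref{thm1}(i)}

Let $t\ge8\Theta$, and apply Lemma \ref{track} with $\xi=\bar y$ and $t_0=t/2$. For $s\ge t_0$, Proposition \ref{smooth} and Lemma \ref{echo} give
\[
|R(s)|\le K|\bar y(s-\tau_2)-\bar y(s)|+2K\omega(s)\le C(\Theta/t)^{1/2}\mathcal D(0).
\]
Since $G\le D_0$ and $d\le2G+\sigma\le2G+2\omega$, we obtain
\[
d(t)\le C(\Theta/t)^{1/2}\mathcal D(0)+2e^{-ct/(1+\tau_2)}D_0 .
\]
For $t\ge16\Theta$, apply this to the solution restarted at time $t/2$, and use the decay of $\mathcal D$:
\[
d(t)\le C(\Theta/t)^{1/2}e^{-ct/P^3}D_0+2e^{-ct/(1+\tau_2)}D_0 .
\]
Because $1+\tau_2\le\Theta$, the last term is at most $C(\Theta/t)^{1/2}e^{-ct/(2+2\tau_2)}D_0$. This proves the claim for $t\ge16\Theta$. For $t\le16\Theta$, it follows from $d\le D_0$ and $\Theta\le2(P^3+\tau_2)$. \qed

\subsection{The lower bound: Proof of Theorem \ref{thm1}(ii)}

Let $I\subset\Omega$ be a segment, identified isometrically with a real interval. We call a solution \emph{scalar} if $\mu_t$ and $\nu_t$ are Dirac masses at points $y(t),x(t)\in I$. Data of this form produce scalar solutions, in the particle system with any $m,N$ and in both mean-field models. We prescribe $y$ on $[-h,0]$ and extend it to the left by a constant.

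\begin{Lemma}\label{linear}
Let $y$ be the leader of a scalar solution. Assume that \eqref{ell} holds and that $y([-h,0])$ has length at most $A$. Let $Z\in C^1([-h,\infty))$ satisfy $Z=y$ on $[-h,0]$ and
\[
|\dot Z(t)+Z(t)-Z(t-h)|\le F,\qquad t\ge0.
\]
Then $|y(t)-Z(t)|\le\kappa(\ell)A^2/8+F(1+t/P)$ for all $t\ge0$.
\end{Lemma}

\begin{proof}
Let $Y$ solve $\dot Y=Y(t-h)-Y$ with $Y=y$ on $[-h,0]$. This linear equation has a comparison principle and preserves constants. So $Y(t)=\int y\,dQ_t$ for a probability measure $Q_t$ on $[-h,0]$ that does not depend on the data. The nonnegative function $(t+h)/P$ solves the same equation with source term $1$. By comparison, $|Y-Z|\le F(t+h)/P$.

Taking for $p$ the two endpoints of $I$ in Lemma \ref{convex}, we see that $e^{\kappa y}$ and $e^{-\kappa y}$ are subsolutions of the linear equation. Hence
\[
e^{\pm\kappa y(t)}\le\int e^{\pm\kappa y}\,dQ_t\le e^{\pm\kappa Y(t)+\kappa^2A^2/8}.
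\]
The second inequality is Hoeffding's lemma \cite{Hoe}: if $X$ takes values in an interval of length $A$, then $\log\E e^{sX}\le s\,\E X+s^2A^2/8$ for all real $s$. Thus $|y-Y|\le\kappa A^2/8$.
\end{proof}

The upper bound in Theorem \ref{thm1}(ii) follows from part (i). We prove the lower bound in three steps.

\medskip
\emph{\textbf{Step 1.} $T_\eps\ge\tau_2$.} Identify a diameter of $\Omega$ with $[0,D]$, and take the constant initial data $y=0$, $x=D$. On $[0,\tau_2]$ we have $\dot x\ge\Lambda D-2Kx$, and so $d=x\ge\Lambda D/(2K)$. It suffices to take $\eps_0<\Lambda D/(2K)$.

\medskip
\emph{\textbf{Step 2.} There is $C_*\ge200$ such that $T_\eps\ge P\delta^2/400$ whenever}
\begin{equation}\label{detuned}
P\delta^2\ge C_*(P+\tau_2).
\end{equation}
Identify a diameter of $\Omega$ with $[-D/2,D/2]$, and let $\eta:=\min\{D/2,\,1/(4\kappa(L))\}$. Since $0<2\pi|\delta|/P\le\pi$, there is $\lambda\in(2\pi/P)\N$ with $\lambda|\delta|\in[\pi/2,3\pi/2]$. The function $Z(t):=\eta\cos\lambda t$ is $P$-periodic, so $Z(t-h)=Z(t+1)$. By Taylor's formula,
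\[
|\dot Z(t)+Z(t)-Z(t-h)|\le\eta\lambda^2/2\le12\eta/\delta^2 .
\]
Consider a scalar solution with $y=Z$ on $[-h,0]$. Set $t_1:=\lfloor\delta^2/200\rfloor P\ge P\delta^2/400$ and $t_2:=t_1+\tau_2$. By \eqref{detuned}, $1+t_2/P\le\delta^2/100$. Lemma \ref{linear} with $\ell=L$ and $A=2\eta$ then gives $|y-Z|\le\eta/4$ on $[0,t_2]$. Since $Z(t_1)=\eta$ and $Z(t_2)=\eta\cos\lambda\delta\le0$, we find
\[
y(t_1)-y(t_2)\ge\eta/2 .
\]

Suppose that $T_\eps<t_1$, so that $|x-y|\le\eps$ on $[t_1,\infty)$. By Proposition \ref{smooth},
\[
b:=2\eps+2K\sup_{t\ge t_1}\omega(t)\le2\eps_0+C\,C_*^{-1/2}.
\]
Choose $\eps_0$ and $C_*$ so that $(K+1)b<\Lambda\eta/4$. For $t\in[t_2,t_2+1]$, we have
\[
x(t-\tau_2)-x(t)\ge\eta/2-b\ge\eta/4,\qquad|y(t-h)-x(t)|\le b .
\]
Thus $\dot x\ge\Lambda\eta/4-Kb>b$ on this interval. On the other hand, $|x-y|\le\eps$ and $|\dot y|\le K\omega$ imply $x(t_2+1)-x(t_2)\le b$. This contradiction shows that $T_\eps\ge t_1$.

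\medskip
\emph{\textbf{Step 3.} Conclusion.} Let $\tau_*:=\sqrt{2C_*}$. If \eqref{detuned} holds, then $\Theta\le2P\delta^2$ and Step 2 applies. This includes the case $k=0$, since then $\tau_*\le\tau_2=\delta\le P/2$. If \eqref{detuned} fails, then $k\ge1$, so $P\le2\tau_2$ and $\Theta\le3(1+C_*)\tau_2$. In this case Step 1 applies. \qed

\begin{Remark}
Some lower bound on $\tau_2$ is needed in Theorem \ref{thm1}(ii). If $\psi=\phi=\rho\equiv1$ and $\tau_2\le1$, subtracting the equations in \eqref{particle} gives $d(t)\le Ce^{-t}+2D\tau_2$. So $T_\eps$ is bounded independently of $\tau_1$ when also $\tau_2\le\eps/(4D)$.
\end{Remark}

\section{Anticipation and sharp asymptotics}\label{sec4}

In this section the three influence functions depend only on the difference of their arguments.

\subsection{A second-order estimate}

\begin{Lemma}\label{second}
We have $|\dot v(t)|\le CP/t$ for a.e.\ $t\ge2P$, and $|\bar y(t)-\bar y(t-P)|\le CP/t$ for all $t\ge3P$.
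\end{Lemma}

\begin{proof}
The map $\mathcal N(w):=(\psi(0,w)-1)w$ satisfies
\[
|\mathcal N(w)-\mathcal N(w')|\le L(|w|+|w'|)\,|w-w'|.
\]
For $t\ge h$, the quantity $f(t)$ is the average of $\mathcal N(z(t-h)-y(t))$ over pairs of leaders $y,z$. The leaders' velocity field is Lipschitz on $\Omega$, so each leader has $|\dot y-v|\le C\sigma$. By Proposition \ref{smooth}, for a.e.\ $t\ge2P$,
\begin{equation}\label{fprime}
\dot v=v(t-h)-v+\dot f,\qquad|\dot f(t)|\le C\Big(\frac Pt\Big)^{1/2}\Big(|v(t-h)-v(t)|+\frac Pt\Big).
\end{equation}

For $r\ge2$, let $\mathcal E(r):=\sup_{t\ge rP}|v(t-h)-v(t)|$ and
\[
u_j(g):=\sup_{s\ge(r+j)P-h}|v(s+g)-v(s)| .
\]
Then $u_j(0)=0$, $u_j(h)=\mathcal E(r+j)$ and $u_0\le Cr^{-1/2}$. For $s\ge rP$,
\[
v(s+g)-v(s)=\int_0^ge^{-(g-g')}\big[v(s+g'-h)-v(s)+\dot f(s+g')\big]\,dg' .
\]
So \eqref{rec} holds with $F=Cr^{-1/2}(\mathcal E(r)+1/r)$. Lemma \ref{average} gives, with a constant $C_1\ge1$,
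\[
\mathcal E(r+n)\le\frac C{\sqrt{rn}}+C_1\sqrt{\frac nr}\,\Big(\mathcal E(r)+\frac1r\Big).
\]
For $r\ge r_0:=32C_1^2$, choose $n=\lfloor r/(16C_1^2)\rfloor$. Since $\mathcal E$ is nonincreasing, we obtain
\[
2r\,\mathcal E(2r)\le\tfrac12\,r\,\mathcal E(r)+C .
\]
As $\mathcal E\le2KD$, the product $r\mathcal E(r)$ is bounded along $r=2^ir_0$, and then for all $r\ge2$ by monotonicity. With \eqref{fprime}, this proves the first claim.

By \eqref{mean} and Taylor's formula, for $t\ge2P$,
\begin{equation}\label{oneperiod}
\bar y(t-h)=\bar y(t)+v(t)+O(P/t)=\bar y(t+1)+O(P/t).
\end{equation}
Replacing $t$ by $t-1$ gives the second claim.
\end{proof}

\subsection{The time shift: Proof of Theorem \ref{thm2}(i)}

Since $|\theta|\le C(1+|\delta|)$, we have $|\theta|\le CP$ and $P(1+k+\delta^2+\theta^2)\le C\Theta$. Let $t\ge C_2\Theta$, with $C_2$ so large that all the times used below exceed $\max\{t/2,4\Theta\}$. Take $\xi(t):=\bar y(t+\theta)$ in \eqref{residual}.

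Applying the second estimate of Lemma \ref{second} $k$ times gives $\xi(t-\tau_2)=\bar y(t+\theta-\delta)+O(\Theta/t)$. Taylor's formula, \eqref{oneperiod} and the bound on $\sigma$ then yield
\begin{align*}
\xi(t-\tau_2)-\xi(t)&=-\delta\,v(t)+O(\Theta/t),\\
z-\xi(t)&=(1-\theta)\,v(t)+O(\Theta/t)\qquad\text{for }z\in S_{t-h},\\
\dot\xi(t)&=v(t)+O(\Theta/t).
\end{align*}
The three leading terms are $O((\Theta/t)^{1/2})$.

Next we estimate the weights. By Theorem \ref{thm1}(i) and Lemma \ref{echo}, for $z\in\supp\nu_{t-\tau_2}$,
\[
|\phi(x(t),z)-a_\phi|\le L\big(d(t)+|\bar y(t)-\bar y(t-\tau_2)|+d(t-\tau_2)\big)\le C(\Theta/t)^{1/2}.
\]
Likewise, $|\rho(x(t),z)-a_\rho|\le L(d(t)+\omega(t))\le C(\Theta/t)^{1/2}$ for $z\in S_{t-h}$. Therefore
\[
R(t)=\big[-a_\phi\delta+a_\rho(1-\theta)-1\big]\,v(t)+O(\Theta/t).
\]
The bracket vanishes by the definition of $\theta$. For $t\ge2C_2\Theta$, Lemma \ref{track} with $t_0=t/2$ now gives
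\[
|x(t)-\bar y(t+\theta)|\le C\Theta/t+De^{-ct/(1+\tau_2)}\le C\Theta/t .
\]
Thus all followers lie within $O(\Theta/t)$ of $\bar y(t)+\theta v(t)$. Every leader satisfies $|y-\bar y|+|\dot y-v|\le C\sigma\le CP/t$. Hence
\begin{equation}\label{dv}
d(t)=|\theta|\,|v(t)|+O(\Theta/t),
\end{equation}
and the stated estimate follows. If $\theta=0$, then $|\delta|\le C$ and $\Theta\le C(P+\tau_2)$, so \eqref{dv} gives the bound on $T_\eps$. \qed

\subsection{The exact constant: Proof of Theorem \ref{thm2}(ii)}

By \eqref{dv}, it remains to find the largest possible speed of the leaders. For real $n>0$, let $V(n)$ be the supremum of $|v(t)|$ over $t\ge nP$ and over all admissible solutions.

\begin{Lemma}\label{speed}
Assume that $\psi(x,y)=1+o(|x-y|)$. If $n\to\infty$ and $n/P^2\to0$, then
\[
\sqrt n\,V(n)\to\frac D{\sqrt{2\pi}} .
\]
\end{Lemma}

\begin{proof}
Note that $P\to\infty$. Fix $\beta\in(0,1/2)$, which will tend to zero at the end of each step.

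\medskip
\emph{\textbf{Step 1.} Upper bound.} Use Lemma \ref{gamma} with $t_0=\beta nP$ and $j=\lfloor(1-2\beta)n\rfloor$. For $t\ge nP$ we have $r\ge\beta nP$, so $j/r\to0$. On $[t_0,\infty)$ we have $\omega\le C(\beta n)^{-1/2}$, and the assumption on $\psi$ gives $\sup_{s\ge t_0}|f(s)|=o(1/n)$. Hence
\[
\bar y(t)=Y(t)+o(1),\qquad Y(t):=\E\,\tilde y(t-jh-\Gamma_j),
\]
uniformly in $t\ge nP$ and in the solution.

The density $p_j(s)=s^{j-1}e^{-s}/(j-1)!$ of $\Gamma_j$ is unimodal, and $\int p_j'=0$ for $j\ge2$. Each one-dimensional projection of $\tilde y$ takes values in an interval of length at most $D$. By Stirling's formula,
\[
|\dot Y|\le\frac D2\,\|p_j'\|_{L^1}=D\max p_j=\frac{D+o(1)}{\sqrt{2\pi(1-2\beta)n}} .
\]
By Lemma \ref{second}, $v(t)$ differs from the difference quotient of $\bar y$ over $[t,t+\beta\sqrt n]$ by at most $C\beta/\sqrt n$. Therefore
\[
\limsup\sqrt n\,V(n)\le\frac D{\sqrt{2\pi(1-2\beta)}}+C\beta .
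\]

\emph{\textbf{Step 2.} Lower bound.} Identify a diameter of $\Omega$ with $[-D/2,D/2]$. Let $H(r,t)$ be the bounded solution of
\[
H_r=\tfrac12H_{tt},\qquad H(0,t)=\tfrac D2\operatorname{sign}\sin(2\pi t/P).
\]
It is odd and $P$-periodic in $t$. It satisfies $|H|\le D/2$ and $|\partial_r^i\partial_t^lH|\le C_{i,l}\,r^{-i-l/2}$. Define
\[
Z(t):=H(\beta n+1+t/P,\ t),\qquad t\ge-h .
\]
With $r=\beta n+1+t/P$, periodicity and Taylor's formula give, for $t\ge0$,
\[
Z(t-h)=H(r-h/P,\,t+1)=H+H_t+\tfrac12H_{tt}-\tfrac hPH_r+O_\beta(n^{-3/2}).
\]
Since $\dot Z=H_t+H_r/P$ and $h+1=P$, we obtain $\dot Z+Z-Z(\cdot-h)=O_\beta(n^{-3/2})$.

Consider a scalar solution with $y=Z$ on $[-h,0]$. We claim that $\sup_{t\ge0}\omega(t)\to0$. The function $w(t):=y(t-h)-y(t)$ satisfies $|w|=\omega$ and $\dot w=\dot y(t-h)-\psi w$. Thus
\[
\max_{[ih,(i+1)h]}|w|\le\max\Big\{|w(ih)|,\ \Lambda^{-1}\sup_{((i-1)h,ih)}|\dot y|\Big\},\qquad i\in\N_0 .
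\]
Both $|w(0)|$ and $\sup|\dot Z|$ are $O_\beta(n^{-1/2})$. It follows that $\omega\le C_\beta(K/\Lambda)^in^{-1/2}$ on $[0,ih]$. On $[ih,\infty)$, Proposition \ref{smooth} gives $\omega\le Ci^{-1/2}$, since $h\ge P/2$ eventually. Letting $n\to\infty$ and then $i\to\infty$ proves the claim.

By the claim and the assumption on $\psi$, condition \eqref{ell} holds with $\ell\to0$, and then $\kappa(\ell)\to0$. Lemma \ref{linear} gives $y-Z\to0$ uniformly on $[0,2nP]$. Let $t_1:=\lceil n\rceil P$. Then $Z(t_1)=0$. Since $\sqrt n/P\to0$, the heat kernel representation of $H$ shows that
\[
Z(t_1+\beta\sqrt n)\to\frac D{\sqrt{2\pi}}\int_0^{\beta/\sqrt{1+\beta}}e^{-s^2/2}\,ds .
\]
By the mean value theorem, $\liminf\sqrt n\,V(n)$ is at least $\beta^{-1}$ times this limit. Letting $\beta\to0$ completes the proof.
\end{proof}

We now prove Theorem \ref{thm2}(ii). Since $P\theta^2\le C\Theta$, condition \eqref{range} forces $\eps\to0$. Fix $s>0$ and set $n:=s\theta^2/\eps^2$. By \eqref{range},
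\[
\frac n{P^2}\to0,\qquad\frac1n\le\frac\Theta{nP}=o(\eps).
\]
So \eqref{dv} applies for $t\ge nP$, and Lemma \ref{speed} applies as well. The supremum of $d(t)$ over $t\ge nP$ and over all admissible solutions is therefore
\[
|\theta|\,V(n)+o(\eps)=\eps\Big(\frac D{\sqrt{2\pi s}}+o(1)\Big).
\]
Thus eventually $T_\eps\le nP$ if $s>D^2/(2\pi)$, and $T_\eps\ge nP$ if $s<D^2/(2\pi)$. Undoing the rescaling of time produces the factor $a^2$. \qed

\section{Loss of resonance without the diagonal condition}\label{sec5}

We now drop \eqref{diag} and the normalization of time. Constants may depend on $\Omega$ and on the influence functions. Under the hypothesis of Theorem \ref{thm3}, there is a segment $I\subset\Omega$, identified with $[0,l]$, such that $l\le\Lambda/(2L)$ and $\alpha(u):=\psi(u,u)$ is not constant on $I$. We use scalar solutions on $I$ and write $w(t):=y(t-h)-y(t)$.

\subsection{Persistence of steep fronts}

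Different opinions now recur with different periods $h+1/\alpha(u)$. As with shocks in a conservation law, this obstructs the smoothing found in Section \ref{sec2}.

\begin{Lemma}\label{front}
There are $c_0,\omega_0>0$ such that, for all large $h$, some scalar solution satisfies
\[
\sup_{t\ge c_0h^2}|w(t)|>\omega_0 .
\]
\end{Lemma}

\begin{proof}
Since $1/\alpha$ is not constant, there is a nonnegative $\chi\in C_c^\infty(0,l)$ such that
\[
B(u):=\int_0^u\frac{\chi'(s)}{\alpha(s)}\,ds
\]
satisfies $B(l)\ne0$. Take $y=0$ on $[-h,-h/2]$, $y=l$ on $[1-h/2,0]$, and $y$ affine in between.

For $t>0$, $\dot y$ has the sign of $w$. Hence $\frac d{dt}|w|\le|\dot y(t-h)|-|\dot y(t)|$ almost everywhere, which gives $|w(t)|+\int_{t-h}^t|\dot y|\le2l$. In particular,
\begin{equation}\label{tv}
\int_{(j-1)h}^{jh}|w|\,dt\le\frac{2l}\Lambda,\qquad j\ge1 .
\end{equation}

Let $\zeta(t):=\cos(2\pi t/h)$ and $A_j:=\int_{(j-1)h}^{jh}\dot\zeta\,B(y)\,dt$. The initial data give $A_0=2B(l)+O(1/h)$. By \eqref{tv} and the periodicity of $\zeta$, we have $|A_j-A_{j-1}|\le C/h$. So, for $n:=\lfloor c_1h\rfloor$ with $c_1$ small and $h$ large,
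\begin{equation}\label{Alower}
\Big|\sum_{j=1}^nA_j\Big|\ge n\,|B(l)| .
\end{equation}

Suppose that $|w|\le\omega_0$ on $[c_0h^2,\infty)$. By \eqref{tv},
\[
\int_0^{nh}w^2\,dt\le CX,\qquad X:=1+c_0h+\omega_0n .
\]
Here and below, $C$ does not depend on $c_0$ or $\omega_0$. We also have
\[
\frac d{dt}B(y)=\chi'(y)\,\frac{\psi(y,y+w)}{\alpha(y)}\,w=\chi(y(t-h))-\chi(y(t))+O(w^2).
\]
Multiply this by a continuous $h$-periodic function $\varphi$ with $|\varphi|\le1$, and integrate:
\[
\int_0^{nh}\varphi\,\frac d{dt}B(y)\,dt=\int_{-h}^0\varphi\,\chi(y)\,dt-\int_{(n-1)h}^{nh}\varphi\,\chi(y)\,dt+O(X).
\]
The first term on the right is $O(1)$, since $\chi(0)=\chi(l)=0$. The choice $\varphi=1$ thus gives $\int_{(n-1)h}^{nh}\chi(y)\,dt\le CX$. Now choose $\varphi=\zeta$, use $\chi\ge0$, and integrate by parts on the left. We obtain
\[
\Big|\sum_{j=1}^nA_j\Big|\le C(1+c_0h+\omega_0n).
\]
This contradicts \eqref{Alower} if $c_0$ and $\omega_0$ are small and $h$ is large.
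\end{proof}

\subsection{Comparison of two delays: Proof of Theorem \ref{thm3}}

Let $y$ be the leader of Lemma \ref{front}, with $h$ so large that $T:=c_0h^2\ge h$. It does not depend on the followers or on their delay. Let $x$ and $\tilde x$ be followers of $y$, with constant initial data in $I$, for the delays $\tau_2$ and $\tau_2+\eta$ respectively. We may assume $\eta\le1$.

Suppose that both consensus times are smaller than $T$. Then $x$ and $\tilde x$ stay within $\eta^4$ of $y$ on $[T,\infty)$. Put $F(u,z):=\phi(u,z)(z-u)$. For $t\ge T+\tau_2+\eta$,
\[
\frac d{dt}(x-\tilde x)=Q(t)+O(\eta^4),\qquad Q(t):=F\big(y(t),y(t-\tau_2)\big)-F\big(y(t),y(t-\tau_2-\eta)\big).
\]
The function $Q$ is $C$-Lipschitz and $|x-\tilde x|\le2\eta^4$. Integrating over $[t,t+\eta^2]$ therefore gives $|Q(t)|\le C\eta^2$.

By the choice of $l$, for $u,z,z'\in I$,
\[
|F(u,z)-F(u,z')|\ge(\Lambda-Ll)\,|z-z'|\ge\tfrac\Lambda2\,|z-z'| .
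\]
Hence $|y(s+\eta)-y(s)|\le C\eta^2$ for all $s\ge T$. Since $\dot y$ is $C$-Lipschitz on $[h,\infty)$, we conclude that
\[
|w(s)|\le\Lambda^{-1}|\dot y(s)|\le C\eta,\qquad s\ge T .
\]
For $\eta\le\eta_0$ with $\eta_0$ small, this contradicts Lemma \ref{front}. So one of the two consensus times is at least $c_0\tau_1^2$. \qed

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck, Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable, \emph{J. Differential Equations} 246 (2009).

\bibitem{CCP} Y.-P. Choi, C. Cicolani and C. Pignotti, Time-delayed opinion dynamics with leader-follower interactions: consensus, stability, and mean-field limits, arXiv:2508.08157 (2025).

\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, Consensus of the Hegselmann--Krause opinion formation model with time delay, \emph{Math. Methods Appl. Sci.} 44 (2021); arXiv:1909.02795.

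\bibitem{Cic} C. Cicolani, Flocking and mean-field analysis of delayed leader-follower Cucker--Smale system, arXiv:2606.18116 (2026).

\bibitem{CCoP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263 (2026).

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti, Consensus and flocking with transmission and reaction delays, arXiv:2604.18848 (2026).

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for Hegselmann--Krause type models with time variable time delays, \emph{Math. Methods Appl. Sci.} 46 (2023); arXiv:2206.12151.

\bibitem{GP} G. Giacomelli and A. Politi, Relationship between delayed and spatially extended dynamical systems, \emph{Phys. Rev. Lett.} 76 (1996), 2686.

\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.

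\bibitem{Has} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021).

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Jim} M. Jimenez Martin, O. D'Huys, L. Lauerbach, E. Korutcheva and W. Kinzel, Chaos synchronization by resonance of multiple delay times, \emph{Phys. Rev. E} 93 (2016).

\bibitem{Kac} M. Kac, A stochastic model related to the telegrapher's equation, \emph{Rocky Mountain J. Math.} 4 (1974), 497--509.

\bibitem{Ken} W. S. Kendall, Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence, \emph{Proc. London Math. Soc.} 61 (1990), 371--406.

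\bibitem{MZ} C. Masoller and D. H. Zanette, Anticipated synchronization in coupled chaotic maps with delays, \emph{Physica A} 300 (2001); arXiv:nlin/0104061.

\bibitem{OGT} D. Ortiz del Campo, T. Galla and R. Toral, Anticipated synchronization in systems with distributed delay, arXiv:2603.02918 (2026).

\bibitem{Car} M. Rodriguez Cartabia, Cucker--Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022).

\bibitem{Voss} H. U. Voss, Anticipating chaotic synchronization, \emph{Phys. Rev. E} 61 (2000), 5115.

\bibitem{YG} S. Yanchuk and G. Giacomelli, Spatio-temporal phenomena in complex systems with time delays, \emph{J. Phys. A} 50 (2017), 103001.

\bibitem{Zig} M. Zigzag, M. Butkovski, A. Englert, W. Kinzel and I. Kanter, Zero-lag synchronization of chaotic units with time-delayed couplings, \emph{EPL} 85 (2009), 60005.

\end{thebibliography}

\end{document}
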